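# Finite Sample Optimality of Gradient Descent Subspaces in Noisy In-Context Linear Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-context learners are often modeled as taking a few steps of gradient descent on the prompt. This work asks whether the same number of gradient evaluations could be spent better. We consider linear regression with an isotropic Gaussian design, Gaussian noise of any level, and a task of uniformly random direction. A competing method may choose any loss, minibatch or reweighting at each step, adaptively and at random, and evaluates its model within the span of its gradients. For every dimension $n$, sample size $N$ and number of steps $k\le\min(N,n-1)$, we prove that the span of plain gradient descent is the closest to the true weights in stochastic order. The optimal distance follows an explicit scalar recursion, which gives a finite sample state evolution and two-sided bounds with no unspecified constants. The resulting lower bound on the generalization error is attained with oracle coefficients, and without an oracle when there is no noise. With noise, Gaussian tasks, known variances and $N\ge 2k+2$, data-driven coefficients attain it in mean to within $(7k+2)/(4n)$ times the signal power. Methods that evaluate their model outside the span obey a corresponding bound in a reduced dimension.

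## 1. Introduction

Transformers can solve a regression task from the examples in their prompt [1], and a linear attention layer can do so by carrying out a step of gradient descent [2]. Motivated by this connection, Duraisamy [3] computed the mean and variance of the generalization error of one such step for finite samples, and found the best step size. That analysis describes how well gradient descent does. The present work asks how well any method of the same cost can do, and seeks an answer that is equally exact.

We use the following model. The matrix $X\triangleq[x_1\ \dots\ x_N]\in\mathbb R^{n\times N}$ and the noise $z\in\mathbb R^N$ have independent standard normal entries, and
$$y=X^Tw+\sigma z,\qquad \sigma\ge0 .$$
Here $w\triangleq w_1-w_0$ is the difference between the new task and the existing weights, and $y$ holds the residuals of the existing model. For an independent standard normal test pair $(\hat x,\hat z)$, the generalization error of a prediction $\hat y$ is $\ell\triangleq(w^T\hat x+\sigma\hat z-\hat y)^2$. With $Q\triangleq XX^T$, the first $k$ gradient descent updates on the squared loss, for any nonzero step sizes, span
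$$\mathcal K_k\triangleq\operatorname{span}\{Xy,QXy,\dots,Q^{k-1}Xy\}.$$
The best weights in this space have mean test error $L_k$, where
$$D_k\triangleq\operatorname{dist}(w,\mathcal K_k)^2,\qquad L_k\triangleq\sigma^2+D_k .$$

A **$k$-step method** sees $y$ and a private random seed. It accesses $X$ through two operations, chosen by arbitrary measurable rules from everything seen so far:

1. At most $k$ *gradient queries* $u\mapsto Xu$. The span $V$ of the answers is the *search space*.
2. Any number of *forward passes* $v\mapsto X^Tv$ with $v$ in the current search space.

It then receives $\hat x$ and makes an arbitrary prediction. The gradient of any loss that depends on the weights through the fitted values has the form $Xu$. The class therefore includes robust losses, adaptive minibatches, momentum, Kaczmarz methods and conjugate gradients.

Two extensions are also considered. A method is **tuned** if an oracle tells it $\|w\|$ and $w^Tv$ for every $v\in V$, so that it can choose its coefficients by exact search on the test error. A method with **$q$ probes** may make $q$ forward passes at arbitrary vectors, which are then added to $V$. Coordinatewise updates such as Adam, and the general first order methods of [4] without side information on $w$, need at most one probe per step.

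Lower bounds for gradient methods go back to Nemirovski and Yudin [5]. For randomized solvers of linear systems they were developed in [6, 7, 8], and the worst-case query counts of Dereziński et al. [7] match upper bounds up to a factor of about four. The closest statistical results are those of Celentano et al. [4] and Montanari and Wu [9]. They show that approximate message passing is optimal among Lipschitz first order methods when $k$ is fixed and $n,N\to\infty$ proportionally. Their theory allows more general priors and label models than ours, but it does not identify the optimum at a finite size. Reeves [10] gives non-asymptotic Gaussian approximations for Lipschitz methods, with errors that can grow exponentially in $k$. Paquette and Trogdon [11] derive exact error laws for particular Krylov solvers. To our knowledge, an exactly optimal adaptive choice of gradients at finite $n$ and $N$ has not been established for this model.

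Section 2 proves the optimality of $\mathcal K_k$ and gives the law of $D_k$. Section 3 derives explicit bounds. Section 4 replaces the oracle with data-driven coefficients, and Section 5 discusses related work and limitations. The distributional identities used in the proofs are collected in the Appendix. Throughout, $\Pi_V$ and $\Pi_V^\perp$ are the orthogonal projections onto $V$ and $V^\perp$.

## 2. Optimal Generalization Error

**Theorem 2.1 (Optimal Subspace).** *Let $\sigma\ge0$ and $1\le k\le\min(N,n-1)$, and let $w$ be uniform on the sphere of radius $\rho>0$. The final search space $V$ of every $k$-step method, tuned or not, satisfies*
$$\mathbb P\big(\operatorname{dist}(w,V)^2\le x\big)\le\mathbb P(D_k\le x)\qquad\text{for all }x. \tag{2.1}$$
*If $\sigma>0$ and $k<N$, equality for all $x$ holds only when $V=\mathcal K_k$ almost surely.*

*For every fixed $w$ of norm $\rho$, the law of $(D_0,\dots,D_k)$ is given by $D_0=\rho^2$, $1/L_{-1}=0$ and*
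$$\frac1{D_{j+1}}=\frac1{D_j}+\frac1{A_j}\left(\sqrt{\Big(\frac1{L_j}-\frac1{L_{j-1}}\Big)C_j}+\sqrt{\frac1{D_j}-\frac1{L_j}}\;g_j\right)^2, \tag{2.2}$$
*where $A_j\sim\chi^2_{n-j-1}$, $C_j\sim\chi^2_{N-j}$ and $g_j\sim\mathcal N(0,1)$ are independent.*

*With $q$ probes and $k+q\le n-1$, (2.1) holds with $D_k$ replaced by $D_{k,q}$. This variable is generated by (2.2) with $n-q$ in place of $n$ and an independent initial value $D_0\sim\rho^2\,\mathrm{Beta}(\frac{n-q}2,\frac q2)$.*

**Corollary 2.2 (Optimal Prediction).** *Under the assumptions of Theorem 2.1, every $k$-step method has $\mathbb E[\ell]\ge\sigma^2+\mathbb E[D_k]$. If also $k\le n-3$, then*
$$\mathbb P(\ell>x)\ge\mathbb P\big((\sigma^2+D_k)g^2>x\big)\qquad\text{for all }x,$$
*where $g$ is an independent standard normal variable. The tuned prediction $\hat y=\hat x^T\Pi_{\mathcal K_k}w$ attains both bounds for every $w$ of norm $\rho$. With $q$ probes, the two bounds hold with $D_{k,q}$, the second when $k+q\le n-3$.*

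*Note:* When $\sigma=0$, we have $w^TXu=y^Tu$, so $\Pi_{\mathcal K_k}w$ can be computed without an oracle. This is Craig's method [12]. For $k\le\min(N,n-3)$, it is thus exactly minimax over the sphere among $k$-step methods, at every quantile of $\ell$. In this case (2.2) reduces to an expression that appears in [11],
$$D_k=\rho^2\Big(\sum_{j=0}^k\prod_{i<j}\frac{C_i}{A_i}\Big)^{-1}.$$
For one step, the optimal mean error is $\rho^2\frac{n-1}{N+n-1}$. The best fixed step size gives $\rho^2\frac{n+1}{N+n+1}$ [3].

*Note:* A method is free to ignore an example. Hence, at every noise level, $D_k$ is stochastically nonincreasing in $N\ge k$. Tuned gradient descent has no peak near $N=n$ at any quantile.

**Proof of Theorem 2.1.** It suffices to treat tuned methods that make all allowed forward passes. Let $U$ be the span of the gradient queries so far. We discard gradient queries in $U$ and probes in $V$, and orthonormalize the rest. We then append fresh queries at the end until the budget is used. This can only enlarge $V$. Take $q=0$ until the last part of the proof.

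**The state of a method.** Let $\mathcal G$ denote everything the method knows at a given time, and define
$$D\triangleq\|\Pi_V^\perp w\|^2,\quad L\triangleq\sigma^2+D,\quad r\triangleq\Pi_U^\perp(y-X^T\Pi_Vw),\quad s\triangleq\frac1D,\quad t\triangleq\frac rL .$$
All of these are $\mathcal G$-measurable. Put $\nu(s)\triangleq s/(1+\sigma^2s)=1/L$ and $\varepsilon(s)\triangleq s-\nu(s)$. Primes denote values after the next query. The following lemma, which allows probes, is proved in Section 6.2.

**Lemma 2.3.** *Given $\mathcal G$, the direction of $\Pi_V^\perp w$ is uniform in $V^\perp$. Suppose $d\triangleq\dim V^\perp\ge2$. A gradient query at a unit vector $u\in U^\perp$, with $t=t_uu+t_\perp$ and $t_\perp\perp u$, gives*
$$s'=s+\frac{\big(t_u+\sqrt{\varepsilon(s)}\,g\big)^2}{A},\qquad t'=t_\perp+\sqrt{\nu(s')-\nu(s)}\;g'. \tag{2.3}$$
*A probe outside $V$ gives $s'=s+sg^2/A$ and $t'=t+\sqrt{\nu(s')-\nu(s)}\,g'$. In both cases $g\sim\mathcal N(0,1)$, $A\sim\chi^2_{d-1}$, and $g'$ is standard normal on $U'^\perp$, independently given $\mathcal G$.*

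*If $t_\perp=0$ in a gradient query and $v$ is the new unit direction of the search space, then $h\triangleq\Pi_{U'}^\perp X^Tv$ satisfies $r'=-(w^Tv)h$ and $\|h\|^2=(L'/L)\|g'\|^2$.*

**The greedy rule.** Call the choice $u=\pm r/\|r\|$ *greedy*. Initially $t_0=y/L_0\sim\mathcal N(0,I/L_0)$. Under the greedy rule, (2.3) therefore gives
$$\|t_j\|^2=\Big(\frac1{L_j}-\frac1{L_{j-1}}\Big)C_j, \tag{2.4}$$
with $C_j\sim\chi^2_{N-j}$ independent of $D_0,\dots,D_j$. The recursion (2.2) follows.

For $j<N$, the vector $r_j$ is almost surely nonzero, is orthogonal to $U_j$, and lies in $\operatorname{span}(y)+U_j+X^TXU_j$. By induction, $U_j=\operatorname{span}\{y,\dots,(X^TX)^{j-1}y\}$ and $V_j=\mathcal K_j$. The next query is $\pm h/\|h\|$, so no oracle is needed to build this space. The procedure is Golub–Kahan bidiagonalization [13]. Rotating $X$ and $w$ together leaves $y$ and all $D_j$ unchanged, so (2.2) holds for each fixed $w$.

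The greedy rule clearly gives the best next value of $s$. However, it also removes the whole vector $t$, which later queries could have used. When $k=N$ the two effects cancel, since any $N$ independent queries give the same space. The rest of the proof shows that saving part of $t$ never helps.

**An exchange inequality.** Assume $\sigma>0$. We will replace $t$ by a Poisson number of particles. Let $\Gamma_\gamma$ denote a gamma variable of shape $\gamma$ and unit scale, with $\Gamma_0=0$. Distinct gamma variables are independent given their shapes. For $c>0$ and $\gamma\ge0$, let $T_c(s,\gamma)$ be the law of
$$s+\varepsilon(s)\,\Gamma_\gamma/\Gamma_c .$$
For $s\le s'$, an integer $J\ge0$ and a real $a\ge0$, let $\mathrm{Br}_{s,s'}(J,a)$ be the law of the nonnegative integer $J'$ with
$$\mathbb E\big[(1-\varepsilon(s')\zeta)^{J'}\big]=(1+\Delta\zeta)^{-a}\Big(1-\frac{\varepsilon(s)\zeta}{1+\Delta\zeta}\Big)^J,\qquad \Delta\triangleq\nu(s')-\nu(s), \tag{2.5}$$
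for $0\le\zeta\le1/\varepsilon(s')$. This describes $J$ branching particles with immigration $a$ (Identity 1).

For a bounded measurable function $\Phi(s,J)$, define
$$S^{c,a}_\gamma\Phi(s,J)\triangleq\mathbb E[\Phi(s',J')],\qquad s'\sim T_c(s,\gamma),\quad J'\sim \mathrm{Br}_{s,s'}(J,a),$$
$$K^{c,a}\Phi(s,J)\triangleq S^{c,a}_{1/2+J}\Phi(s,0).$$
We say that $\Phi$ has property $\mathrm E(c,a)$ if
$$\Phi(s,J+H)\le S^{c,a}_H\Phi(s,J)\qquad\text{for all }s>0\text{ and all integers }J,H\ge0.$$

**Lemma 2.4.** *Suppose $\Phi$ has property $\mathrm E(c,a)$. Then*

*(i) $S^{c,a}_\gamma\Phi(s,J+H)\le S^{c,a}_{\gamma+H}\Phi(s,J)$ for every real $\gamma\ge0$;*

*(ii) $K^{c,a}\Phi$ has property $\mathrm E(c+\frac12,a+\frac12)$.*

*If the assumed inequality is strict whenever $H\ge1$, the same holds in (i), and also in (ii) when $a>0$.*

*Proof.* We omit superscripts equal to $(c,a)$.

(i) Draw $s_1\sim T_c(s,\gamma)$. Given $s_1$, draw $J_1\sim\mathrm{Br}_{s,s_1}(J,a)$ and $H_1\sim\mathrm{Br}_{s,s_1}(H,0)$ independently. By Identity 1 and the hypothesis,
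$$S_\gamma\Phi(s,J+H)=\mathbb E[\Phi(s_1,J_1+H_1)]\le\mathbb E[S_{H_1}\Phi(s_1,J_1)]=\mathbb E[\Phi(s_2,J_2)],$$
where $s_2\sim T_c(s_1,H_1)$ and $J_2\sim\mathrm{Br}_{s_1,s_2}(J_1,a)$. Identity 5 with $b=0$ gives $s_2\sim T_c(s,\gamma+H)$. Given $s_1$, the variables $s_2$ and $J_1$ are independent. Hence, given $(s_1,s_2)$, Identity 1 gives $J_2\sim\mathrm{Br}_{s,s_2}(J,a)$. The right side is therefore $S_{\gamma+H}\Phi(s,J)$.

(ii) Draw $s_1\sim T_{c+1/2}(s,H)$. Given $s_1$, draw $J_1\sim\mathrm{Br}_{s,s_1}(J,\frac12)$ and $H_1\sim\mathrm{Br}_{s,s_1}(0,a)$ independently. Then $S_H^{c+1/2,a+1/2}K\Phi(s,J)=\mathbb E[K\Phi(s_1,J_1+H_1)]$. By (i),
$$\mathbb E[K\Phi(s_1,J_1+H_1)]=\mathbb E[S_{1/2+J_1+H_1}\Phi(s_1,0)]\ge\mathbb E[S_{1/2+J_1}\Phi(s_1,H_1)]=\mathbb E[\psi(s_2)], \tag{2.6}$$
where $s_2\sim T_c(s_1,\frac12+J_1)$ and $\psi(x)\triangleq\mathbb E[\Phi(x,\mathrm{Br}_{s,x}(0,a))]$. The last equality uses Identity 1 as in (i). Identity 5 with $b=\frac12$ gives $s_2\sim T_c(s,\frac12+J+H)$. Thus $\mathbb E[\psi(s_2)]=K\Phi(s,J+H)$.

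For strictness, note that $H_1\ge1$ has positive probability in (i) when $H\ge1$, and in (ii) when $H\ge1$ and $a>0$. ∎

**Backward induction.** Let $\varphi$ be bounded, continuous and nondecreasing. Set
$$c_j\triangleq\frac{n-j}2,\qquad a_j\triangleq\frac{N-j}2,\qquad\Phi_k(s,J)\triangleq\varphi(s),\qquad\Phi_{j-1}\triangleq K^{c_j,a_j}\Phi_j .$$
The function $\Phi_k$ has property $\mathrm E(c_k,a_k)$ because $s'\ge s$. By Lemma 2.4(ii), each $\Phi_j$ has property $\mathrm E(c_j,a_j)$. Define
$$F_j(s,t)\triangleq\mathbb E\Big[\Phi_j\Big(s,\mathrm{Poi}\Big(\frac{\|t\|^2}{2\varepsilon(s)}\Big)\Big)\Big].$$

Consider an arbitrary $j$th query $u$ from the state $(s,t)$. Let $H$ and $J$ be independent Poisson variables with means $t_u^2/(2\varepsilon(s))$ and $\|t_\perp\|^2/(2\varepsilon(s))$. By (2.3), Identities 2 and 3, and Lemma 2.4(i),
$$\mathbb E[F_j(s',t')\mid\mathcal G]=\mathbb E\big[S^{c_j,a_j}_{1/2+H}\Phi_j(s,J)\big]\le\mathbb E\big[S^{c_j,a_j}_{1/2+H+J}\Phi_j(s,0)\big]=F_{j-1}(s,t). \tag{2.7}$$
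Equality holds when $t_\perp=0$. Iterating gives $\mathbb E[\varphi(s_k)]\le\mathbb E[F_0(s_0,t_0)]$ for every method, with equality for the greedy rule. This proves (2.1) for $\sigma>0$.

If $k<N$ and $\varphi$ is strictly increasing, then (2.7) is strict whenever $t_\perp\ne0$. Equality in (2.1) therefore forces every query to be greedy. Each query almost surely decreases $D$ strictly, so equality also rules out appended queries. Thus $V=\mathcal K_k$.

**Noiseless case.** By the equality case of (2.7), $F_j(s,t)$ is the expected value of $\varphi(s_k)$ when (2.3) is continued greedily. This definition also makes sense at $\sigma=0$. For fixed $(s,t,u)$, the two outer terms of (2.7) are continuous in $\sigma\ge0$ by dominated convergence. The inequality between them thus holds at $\sigma=0$, and the same iteration applies.

**Probes.** By Lemma 2.3, the transition of $(U,s,t)$ under a probe does not depend on which vector is probed. Record each action of a method as either "probe" or "query $u$". The conditional laws of these actions, given the earlier states and actions, define a randomized policy. Run this policy with $q$ independent Gaussian probe vectors drawn in advance. The law of the sequence of states is unchanged.

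The new method can be reproduced, with the same final $V$, by one that makes all $q$ probes first, since the latter has at least as much information at every time. After these probes, $\dim V^\perp=n-q$ and $D\sim\rho^2\mathrm{Beta}(\frac{n-q}2,\frac q2)$. Given $D$, we have $t\sim\mathcal N(0,\nu(s)I)$. The preceding argument now applies with $n-q$ in place of $n$. ∎

**Proof of Corollary 2.2.** Condition on the final $\mathcal G$ and on $\hat x$. By Lemma 2.3, the test label is
$$\hat x^T\Pi_Vw+\sqrt D\,e^T\hat x+\sigma\hat z,$$
with $e$ uniform on the unit sphere of $V^\perp$. Its conditional mean is $\hat x^T\Pi_Vw$, which therefore minimizes the mean error.

If $d\ge3$, a coordinate of $e$ has density proportional to $(1-x^2)^{(d-3)/2}$. This density is symmetric and unimodal, and both properties survive convolution with a centered Gaussian. The same prediction thus maximizes the conditional probability of $\{\ell\le x\}$ for every $x$. Its error is distributed as $(\sigma^2+D)g^2$, and Theorem 2.1 completes the proof. ∎

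## 3. Bounds

We now convert (2.2) into deterministic bounds. Let $\kappa\triangleq(n-2)/\rho^2$, and for a real shift $\lambda$ define
$$\bar D_0(\lambda)\triangleq\frac{n+\lambda}\kappa,\qquad \bar D_j(\lambda)\triangleq\frac{n-j+\lambda}{\kappa+\dfrac{N-j}{\sigma^2+\bar D_{j-1}(\lambda)}}.$$
For a positive random variable $Y$, write $\|Y\|_p\triangleq(\mathbb E[Y^p])^{1/p}$.

**Theorem 3.1 (Bounds on the Optimal Error).** *Let $\sigma\ge0$, $\|w\|=\rho>0$ and $1\le k\le\min(N,n-3)$. Then*
$$(n-k-2)\,\mathbb E\Big[\frac1{D_k}\Big]=\frac{n-2}{\rho^2}+(N-k)\,\mathbb E\Big[\frac1{\sigma^2+D_{k-1}}\Big]. \tag{3.1}$$
*For $1\le p<(n-k)/2$,*
$$\|D_k\|_p\le\bar D_k(2p),\qquad\|1/D_k\|_p\le1/\bar D_k(-2p). \tag{3.2}$$
*In particular, $\bar D_k(-2)\le\mathbb E[D_k]\le\bar D_k(2)$, and with probability at least $1-2\delta$,*
$$\delta^{1/p}\bar D_k(-2p)\le D_k\le\delta^{-1/p}\bar D_k(2p).$$
*If $w$ is uniform on the sphere and $k+q\le n-3$, every $k$-step method with $q$ probes satisfies*
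$$\mathbb E[\ell]\ge\sigma^2+\bar D_k(-2-q). \tag{3.3}$$

*Note:* Multiplying $\bar D_{j-1}$ by a factor larger than one multiplies $\bar D_j$ by at most that factor. Hence, uniformly in $N$, $\sigma$ and $\rho$,
$$\frac{\bar D_k(2)}{\bar D_k(-2)}\le\prod_{j=0}^k\frac{n-j+2}{n-j-2}\le\exp\Big(\frac{4(k+1)}{n-k-2}\Big).$$
For large $n$ and $N$ with $k$ and $\lambda$ fixed, the recursion becomes
$$\frac1{\bar D_j}=\frac1{\rho^2}+\frac{N/n}{\sigma^2+\bar D_{j-1}}.$$
This is the state evolution of [4] for a Gaussian prior. Equation (3.1) is an exact finite sample form of it.

**Proof.** The proof combines a monotonicity property with an integration by parts.

**Monotonicity in $\rho$.** Let $\sigma>0$. We first show that $D_k$ is stochastically nondecreasing in $\rho$. Say that $\Phi$ has property $\mathrm M(a)$ if
$$\Phi(s,J)\le\mathbb E[\Phi(s_1,\mathrm{Br}_{s,s_1}(J,a))]\qquad\text{for all }J\text{ and all }s_1\ge s.$$
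The function $\Phi_k$ has property $\mathrm M(a_k)$.

Suppose $\Phi_j$ has property $\mathrm M(a_j)$. Inequality (2.6), with $\Phi=\Phi_j$, remains valid for deterministic $s_1$. The function $\psi$ in it is nondecreasing, by $\mathrm M(a_j)$ and Identity 1. By Identity 6, $s_2$ is stochastically at least $T_{c_j}(s,\frac12+J)$. The right side of (2.6) is thus at least $\Phi_{j-1}(s,J)$, so $\Phi_{j-1}$ has property $\mathrm M(a_{j-1})$.

It follows that $\Phi_0$ has property $\mathrm M(N/2)$. Identity 2 then gives
$$F_0(s,t)\le\mathbb E\big[F_0\big(s_1,t+\sqrt{\nu(s_1)-\nu(s)}\,g'\big)\big].$$
Averaging over $t\sim\mathcal N(0,\nu(s)I)$ shows that $\mathbb E[\varphi(1/D_k)]$ is nondecreasing in $s_0=1/\rho^2$, as claimed.

**A moment inequality.** Put $\Lambda\triangleq\kappa+(N-k)/L_{k-1}$. For real $m>-(n-k)/2$, define
$$\Psi(\rho^2)\triangleq\mathbb E[D_k^{m+1}\Lambda]-(n-k+2m)\,\mathbb E[D_k^m].$$
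We claim that
$$\Psi\le0\ \text{ if }m\ge-1,\qquad\Psi\ge0\ \text{ if }m\le-1. \tag{3.4}$$
By (2.2),
$$\rho^{-2}\le \frac1{D_k}\le\rho^{-2}\prod_{j<k}\Big(1+\frac{(\sqrt{C_j}+|g_j|)^2}{A_j}\Big).$$
Together with $D_k\le L_{k-1}$, this shows that the moments in $\Psi$ are finite and continuous in $\rho>0$ and $\sigma\ge0$. We may therefore assume $\sigma>0$.

Give $w$ a density $\pi(\|w\|^2)$, with $\pi$ smooth and compactly supported in $(0,\infty)$. Let $\mathcal F$ be generated by $y$ and the products with $X$ and $X^T$ in $k$ rounds of bidiagonalization, without the oracle. By Identity 8, given $\mathcal F$ and $\Pi_Vw$, the density of $D_k$ at $x$ is proportional to
$$x^{\frac{n-k}2-1}\,\pi(\|\Pi_Vw\|^2+x)\,(\sigma^2+x)^{-\frac{N-k}2}\exp\Big(-\frac{\|r_k\|^2}{2(\sigma^2+x)}\Big).$$
Multiply this by $x^{m+1}$ and integrate the derivative over $(0,\infty)$. The boundary terms vanish, and averaging gives
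$$(n-k+2m)\,\mathbb E[D_k^m]=\mathbb E\Big[D_k^{m+1}\Big(\frac{N-k}{L_k}-\|t_k\|^2-2\frac{\pi'}{\pi}(\|w\|^2)\Big)\Big].$$
By (2.4), the first two terms in the parentheses may be replaced by $(N-k)/L_{k-1}$.

Let $\mu(x)\propto x^{n/2-1}\pi(x)$ be the density of $\|w\|^2$, so that $-2\pi'/\pi=(n-2)/x-2\mu'/\mu$. With $M(x)\triangleq\mathbb E[D_k^{m+1}\mid\|w\|^2=x]$, we obtain
$$\int\Psi\mu\,dx=2\int M\mu'\,dx=-2\int\mu\,dM .$$
By monotonicity in $\rho$, $M$ is nondecreasing for $m\ge-1$ and nonincreasing for $m\le-1$. Letting $\mu$ concentrate at $\rho^2$ proves (3.4).

**Consequences.** The case $m=-1$ is (3.1). For $m=p$, Hölder's inequality gives
$$\mathbb E[D_k^p]\le\big(\mathbb E[D_k^{p+1}\Lambda]\big)^{\frac p{p+1}}\big(\mathbb E[\Lambda^{-p}]\big)^{\frac1{p+1}}.$$
Combining this with (3.4), Identity 7 and the triangle inequality,
$$\|D_k\|_p\le(n-k+2p)\,\|1/\Lambda\|_p\le\frac{n-k+2p}{\kappa+(N-k)/(\sigma^2+\|D_{k-1}\|_p)}.$$
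For $m=-p$, the same tools give
$$(n-k-2p)\,\|1/D_k\|_p\le\|\Lambda\|_p\le\kappa+\frac{N-k}{\sigma^2+\|1/D_{k-1}\|_p^{-1}}.$$
Since $\bar D_0(-2p)\le\rho^2\le\bar D_0(2p)$, induction proves (3.2). The mean and probability bounds follow from the inequalities of Jensen and Markov.

For (3.3), apply (3.1) in dimension $n-q$, conditionally on $D_{0,q}$. We have $\mathbb E[(n-q-2)/D_{0,q}]=\kappa$, and $\nu$ is concave. Therefore
$$(n-q-j-2)\,\mathbb E[1/D_{j,q}]\le\kappa+(N-j)\,\nu\big(\mathbb E[1/D_{j-1,q}]\big).$$
By induction, $\mathbb E[1/D_{k,q}]\le1/\bar D_k(-2-q)$. Jensen's inequality and Corollary 2.2 finish the proof. ∎

## 4. Results for Data-Driven Coefficients

With noise, the space $\mathcal K_k$ can be computed but $\Pi_{\mathcal K_k}w$ cannot. This section bounds the resulting loss. Let $v_1,\dots,v_k$ be the orthonormal directions produced by bidiagonalization, and write $U=U_k$. Define the observable quantities
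$$\beta_0\triangleq\|y\|,\qquad\beta_j\triangleq\|\Pi_{U_j}^\perp X^Tv_j\|,\qquad\hat L\triangleq\prod_{j=0}^k\frac{\beta_j^2}{N-j}.$$

**Theorem 4.1 (Estimation without an Oracle).** *Let $1\le k\le\min(N,n)-1$. For every $w\ne0$ and $\sigma\ge0$,*
$$R\triangleq\frac{\hat L}{\sigma^2+D_k}=\prod_{j=0}^k\frac{C_j}{N-j},\qquad C_j\sim\chi^2_{N-j}\text{ independent}. \tag{4.1}$$
*Suppose further that $w\sim\mathcal N(0,\tau^2I)$, that $\sigma,\tau>0$ are known, and that $N\ge2k+2$. Define*
$$\hat w\triangleq\arg\min_{\tilde w\in\mathcal K_k}\ \frac{\|\tilde w\|^2}{\tau^2}+\frac{\|\Pi_U(y-X^T\tilde w)\|^2}{\sigma^2}+\frac{\|\Pi_U^\perp(y-X^T\tilde w)\|^2}{\hat L}. \tag{4.2}$$
*Then $\hat y=\hat w^T\hat x$ is an untuned $k$-step method, and*
$$\mathbb E[\ell]\le\sigma^2+\mathbb E[D_k]+\frac{7k+2}{4n}\,\mathbb E\big[\|w\|^2\big].$$
*Under the same prior, every $k$-step method has $\mathbb E[\ell]\ge\sigma^2+\mathbb E[D_k]$.*

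*Note:* The law in (4.1) depends only on $N$ and $k$. Its quantiles give exact confidence intervals for the best test error available in $\mathcal K_k$. These require neither a held-out set nor knowledge of $\sigma$ or $\|w\|$.

**Proof.** We have $\beta_0^2=L_0C_0$, and Lemma 2.3 gives $\beta_j^2=(L_j/L_{j-1})C_j$. The product telescopes to (4.1). The lower bound follows from Corollary 2.2 by conditioning on $\|w\|$.

For the upper bound, let $\omega\in\mathbb R^k$ hold the coordinates of $\Pi_{\mathcal K_k}w$ in the basis $v_1,\dots,v_k$. Put $b\triangleq(0,\dots,0,\beta_k)^T$. Since $y$ and $X^Tv_1,\dots,X^Tv_{k-1}$ lie in $U$, we have $\|r_k\|^2=(b^T\omega)^2$.

Let $\bar\omega(L)$ be the minimizer of (4.2), in these coordinates, with $L$ in place of $\hat L$. The quadratic part of that objective has matrix $W+bb^T/L$, where $W\succeq\tau^{-2}I$ does not depend on $L$. By Identity 8, given $\mathcal F$ and $D_k$, the vector $\omega$ is Gaussian with mean $\bar\omega(L_k)$ and covariance at most $\tau^2I$. Hence
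$$\mathbb E[\ell]\le\sigma^2+\mathbb E[D_k]+k\tau^2+\mathbb E\big[\|\bar\omega(L_k)-\bar\omega(\hat L)\|^2\big]. \tag{4.3}$$

Put $\eta\triangleq b^TW^{-1}b$. The Sherman–Morrison formula gives
$$\bar\omega(L_k)-\bar\omega(\hat L)=W^{-1}b\ \frac{b^T\bar\omega(L_k)\,(L_k-\hat L)}{L_k(\hat L+\eta)}.$$
We use three estimates:

1. $\|W^{-1}b\|^2/(\hat L+\eta)^2\le\tau^2\eta/(\hat L+\eta)^2\le\tau^2/(4\hat L)$.
2. $(b^T\bar\omega(L_k))^2\le\mathbb E[(b^T\omega)^2\mid\mathcal F,D_k]$, by Jensen's inequality.
3. $(b^T\omega)^2=L_k^2\|t_k\|^2\le L_kC_k$, by (2.4).

Together they bound the last term of (4.3) by $\frac{\tau^2}4\mathbb E[C_k(R+R^{-1}-2)]$. From (4.1),
$$\mathbb E[C_kR]=N-k+2,\qquad\mathbb E[C_k/R]=\frac{N(N-1)}{N-k-1}.$$
Therefore, for $N\ge2k+2$,
$$\mathbb E[C_k(R+R^{-1}-2)]=2+k\Big(2+\frac{k+1}{N-k-1}\Big)\le3k+2 .$$
Substituting in (4.3) and using $\mathbb E[\|w\|^2]=n\tau^2$ proves the bound. ∎

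## 5. Connections to existing work & Conclusions

For isotropic Gaussian regression with a task of uniform direction, no adaptive choice of losses, minibatches or weights gives a $k$-step method a better search space than plain gradient descent. This holds at every noise level and every quantile, for all $k\le\min(N,n-1)$.

Mahankali et al. [14] show that one gradient step is optimal among one-layer linear attention models. Theorem 2.1 applies to deep networks of a different, restricted kind. A linear attention head whose keys and queries are the raw inputs, and whose values are scalars $u_i$, returns $X^TXu$ on the prompt and $\hat x^TXu$ at the test token. Suppose a network accesses the inputs only through $k$ such heads, and the prompt does not attend to the test token. It is then a $k$-step method, whatever processing occurs between the heads. Networks that also transform the inputs $x_i$ are not covered.

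Nakkiran et al. [15] prove that the expected risk of optimally tuned isotropic ridge regression decreases with the sample size. The second note in Section 2 is a counterpart for tuned gradient descent, in stochastic order. Lu et al. [16] fit coefficients in a Krylov space by minimizing the leave-one-out risk, which is an alternative to (4.2).

Several ingredients of the proofs are known. Lemma 2.3 uses the Gaussian conditioning technique of [17, 18], also used for lower bounds in [6]. The noiseless law of $D_k$ follows from the bidiagonal Wishart model [11, 19]. Equation (2.5) is the transition law of a linear birth–death process [20] with immigration. Identity 5 was suggested by the additivity of squared Bessel processes [21, 22]. The main new step is Lemma 2.4, which carries the exchange inequality from one query to the previous one.

Two gaps remain. With noise and no oracle, the optimal mean error is determined only up to the additive term in Theorem 4.1. With probes, the bound $D_{k,q}$ is attained by a tuned method, and we do not claim that an untuned method attains it. The proofs also rely on isotropy and a single output. Anisotropic designs and nonlinear labels would require further ideas.

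## 6. Appendix

### 6.1 Identities

In Identities 1–6, $\sigma>0$ and $s\le s'$. We write $\varepsilon=\varepsilon(s)$, $\varepsilon'=\varepsilon(s')$, $\Delta=\nu(s')-\nu(s)$ and
$$B\triangleq\frac{\varepsilon}{\varepsilon+s'-s}=\frac{\varepsilon}{\varepsilon'+\Delta}\in(0,1].$$
By convention, $\mathrm{Beta}(c,0)=1$.

1. Equation (2.5) defines a probability law. Independent variables with laws $\mathrm{Br}_{s,s'}(J,a)$ and $\mathrm{Br}_{s,s'}(H,b)$ sum to $\mathrm{Br}_{s,s'}(J+H,a+b)$. For $s''\ge s'$, we have $\mathrm{Br}_{s',s''}(\mathrm{Br}_{s,s'}(J,a),a)=\mathrm{Br}_{s,s''}(J,a)$.

2. Let $t\in\mathbb R^m$ and $t'=t+\sqrt\Delta\,g'$ with $g'$ standard normal. Then $\mathrm{Poi}\big(\frac{\|t'\|^2}{2\varepsilon'}\big)$ has the law $\mathrm{Br}_{s,s'}\big(\mathrm{Poi}\big(\frac{\|t\|^2}{2\varepsilon}\big),\frac m2\big)$.

3. For $x\in\mathbb R$ and $g\sim\mathcal N(0,1)$, the variable $(x+\sqrt\varepsilon g)^2$ has the law of $2\varepsilon\Gamma_{1/2+H}$, with $H\sim\mathrm{Poi}\big(\frac{x^2}{2\varepsilon}\big)$.

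4. If $J'\sim\mathrm{Br}_{s,s'}(J,b)$, then $\varepsilon'\Gamma_{b+J'}$ has the law of $(\varepsilon/B)\Gamma_{b+Z}$, with $Z\sim\mathrm{Bin}(J,B)$.

5. Let $c>0$ and $b,\gamma\ge0$. Draw $s_1\sim T_{c+b}(s,\gamma)$, then $J_1\sim\mathrm{Br}_{s,s_1}(J,b)$, then $s_2\sim T_c(s_1,b+J_1)$. Then $s_2\sim T_c(s,\gamma+b+J)$.

6. Suppose instead that $s_1\ge s$ is deterministic, $b>0$ and $b+c\ge1$. Then $s_2$ is stochastically at least $T_c(s,b+J)$.

7. For $Y>0$, $p\ge1$ and $a,b\ge0$ not both zero, $\big\|\frac Y{a+bY}\big\|_p\le\frac{\|Y\|_p}{a+b\|Y\|_p}$.

8. Let $\sigma>0$, let $w$ have density $\pi(\|w\|^2)$, and let $\mathcal F$ be as in Section 3. With $L$ and $r$ regarded as functions of $w$, the density of $w$ given $\mathcal F$ is proportional to
$$\pi(\|w\|^2)\exp\Big(-\frac{\|\Pi_U(y-X^T\Pi_Vw)\|^2}{2\sigma^2}\Big)L^{-\frac{N-k}2}\exp\Big(-\frac{\|r\|^2}{2L}\Big).$$

### 6.2 Proofs

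#### 6.2.1 Identities 1–4

Put $x=1-\varepsilon'\zeta$ in (2.5). The first factor is a negative binomial generating function in $x$. The base of the second factor equals
$$1-B+B\,\frac{\varepsilon'x}{\varepsilon'+\Delta-\Delta x},$$
which is the generating function of a mixture of zero and a geometric variable. Thus (2.5) defines a law, and additivity is immediate.

For composition, let $\Delta'=\nu(s'')-\nu(s')$ and $\zeta'=\zeta/(1+\Delta'\zeta)$. The claim follows from
$$(1+\Delta'\zeta)(1+\Delta\zeta')=1+(\Delta+\Delta')\zeta,\qquad\frac{\zeta'}{1+\Delta\zeta'}=\frac{\zeta}{1+(\Delta+\Delta')\zeta}.$$

In Identity 2, both generating functions at $1-\varepsilon'\zeta$ equal
$$\mathbb E\big[e^{-\zeta\|t'\|^2/2}\big]=(1+\Delta\zeta)^{-m/2}\exp\Big(-\frac{\zeta\|t\|^2}{2(1+\Delta\zeta)}\Big).$$
Identity 3 is the standard Poisson mixture representation of a noncentral chi-squared variable.

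For Identity 4, take $\zeta=\lambda/(1+\lambda\varepsilon')$ in (2.5). The Laplace transform of $\varepsilon'\Gamma_{b+J'}$ is
$$\mathbb E\big[(1+\lambda\varepsilon')^{-b-J'}\big]=\Big(1+\frac{\lambda\varepsilon}B\Big)^{-b}\Big(1-B+\frac B{1+\lambda\varepsilon/B}\Big)^J,$$
which is also the Laplace transform of $(\varepsilon/B)\Gamma_{b+Z}$.

#### 6.2.2 Identities 5 and 6

A variable $s'$ has law $T_c(s,\gamma)$ exactly when $\varepsilon/(\varepsilon+s'-s)\sim\mathrm{Beta}(c,\gamma)$. Let $B=\varepsilon/(\varepsilon+s_1-s)$. By Identity 4, given $s_1$,
$$\frac{\varepsilon}{\varepsilon+s_2-s}\overset{d}{=}BB',\qquad Z\sim\mathrm{Bin}(J,B),\quad B'\sim\mathrm{Beta}(c,b+Z),$$
where $B$ and $B'$ are independent given $Z$.

Identity 5 is trivial for $\gamma=0$. For $\gamma>0$ we have $B\sim\mathrm{Beta}(c+b,\gamma)$. By Bayes' rule, given $Z$,
$$B\sim\mathrm{Beta}(c+b+Z,\ \gamma+J-Z).$$
The product of independent $\mathrm{Beta}(c,a_1)$ and $\mathrm{Beta}(c+a_1,a_2)$ variables is $\mathrm{Beta}(c,a_1+a_2)$. Hence $BB'\sim\mathrm{Beta}(c,\gamma+b+J)$ for every value of $Z$, as required.

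For Identity 6, it suffices to show that $\mathbb P(BB'\le x)$ is nonincreasing in the deterministic value $B$. This probability equals one for $B\le x$. For $B>x$, put $\upsilon=x/B$. Let $I_a$ and $f_a$ be the distribution function and density of $\mathrm{Beta}(c,a)$, so that the probability is $\mathbb E[I_{b+Z}(\upsilon)]$. We use the standard relations
$$I_{a+1}(\upsilon)-I_a(\upsilon)=\frac{\upsilon f_{a+1}(\upsilon)}{c+a},\qquad\frac d{dB}\mathbb E[\phi(Z)]=\frac1B\,\mathbb E\big[Z\big(\phi(Z)-\phi(Z-1)\big)\big].$$
They give
$$\frac d{dB}\mathbb P(BB'\le x)=\frac\upsilon B\,\mathbb E\Big[f_{b+Z}(\upsilon)\Big(\frac Z{c+b+Z-1}-1\Big)\Big],$$
where the fraction is read as zero when $Z=0$. The derivative is nonpositive because $b+c\ge1$.

#### 6.2.3 Identities 7 and 8

The function $x\mapsto(ax^{-1/p}+b)^{-p}$ has the nonincreasing derivative $a(a+bx^{1/p})^{-p-1}$. Jensen's inequality applied to $Y^p$ gives Identity 7.

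For Identity 8, take a reference law under which $X$ and $w$ are unchanged and $y$ is an independent standard normal vector. Each product in the bidiagonalization is a linear observation of $X$, chosen from $y$ and the earlier observations. Together they reveal exactly $X\Pi_U$ and $\Pi_VX$. Under the reference law, the block $G\triangleq\Pi_V^\perp X\Pi_U^\perp$ is therefore standard normal given $\mathcal F$ and $w$.

The likelihood ratio of the true law is $\exp(-\|y-X^Tw\|^2/(2\sigma^2))$ times a function of $y$. Since $XU=V$,
$$\Pi_U(y-X^Tw)=\Pi_U(y-X^T\Pi_Vw),\qquad\Pi_U^\perp(y-X^Tw)=r-G^Tw .$$
The vector $G^Tw$ is $\mathcal N(0,DI)$ on $U^\perp$. Averaging over it gives the stated density.

#### 6.2.4 Lemma 2.3

We prove by induction that, given $\mathcal G$,
$$\Pi_V^\perp w=\sqrt D\,e,\qquad\Pi_V^\perp X=e\xi^T+(I-ee^T)G \tag{6.1}$$
in law, where the following are independent:

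- $e$ is uniform on the unit sphere of $V^\perp$;
- $\xi\sim\mathcal N\big(\sqrt D\,r/L,\ (\sigma^2/L)I\big)$ on $U^\perp$;
- $G$ is a standard normal matrix from $U^\perp$ to $V^\perp$.

Initially this is the conditional law given $y=\rho\xi+\sigma z$, with $\xi=X^Te$.

For a gradient query, (6.1) gives $\Pi_V^\perp Xu=\xi_ue+\sqrt A\,f$. Here $\xi_u=\xi^Tu$, $A\sim\chi^2_{d-1}$, and $(e,f)$ is a uniform orthonormal pair in $V^\perp$, and these three objects are independent. Put
$$\alpha=\sqrt{\xi_u^2+A},\qquad\cos\theta=\xi_u/\alpha,\qquad\sin\theta=\sqrt A/\alpha,$$
$$v=\cos\theta\,e+\sin\theta\,f,\qquad e'=\sin\theta\,e-\cos\theta\,f .$$
The new search direction is $v$. Given $(v,\theta,\alpha)$, the vector $e'$ is uniform on the unit sphere of $V'^\perp$. Moreover,
$$\omega\triangleq w^Tv=\sqrt D\cos\theta,\qquad D'=D\sin^2\theta,\qquad\Pi_{V'}^\perp w=\sqrt{D'}\,e'.$$
Thus $s'=s+\xi_u^2/(DA)$. Since $\xi_u/\sqrt D\sim\mathcal N(t_u,\varepsilon(s))$, this is the first formula in (2.3).

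For a probe at a unit vector $v\in V^\perp$, write $e=\cos\theta\,v+\sin\theta\,e'$ with $\sin\theta>0$, and put $f=\sin\theta\,v-\cos\theta\,e'$. The same relations hold for $v,e',\omega$ and $D'$, with $e'$ uniform given $\theta$. Now $\cot^2\theta$ has the law of $g^2/A$, and $U'=U$.

In either case, condition on $e,f,\theta$, and on $\alpha$ for a gradient query. Restrict all vectors in $\mathbb R^N$ to $U'^\perp$, and write $r_\perp=\Pi_{U'}^\perp r$. By (6.1), the pair $(X^Te,X^Tf)$ has the law of two independent standard normal vectors conditioned on
$$\sqrt D\,X^Te+\sigma\tilde z=r_\perp,$$
with $\tilde z$ an independent standard normal vector. The rows of $\Pi_V^\perp X$ orthogonal to $e$ and $f$ remain independent and standard normal.

The pair $(h,\xi')\triangleq(X^Tv,X^Te')$ is an orthogonal transformation of $(X^Te,X^Tf)$. It therefore has the law of two independent standard normal vectors conditioned on $\omega h+\sqrt{D'}\xi'+\sigma\tilde z=r_\perp$. Using $L=L'+\omega^2$ and $r'=r_\perp-\omega h$, Gaussian conditioning gives
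$$h\sim\mathcal N\Big(\frac{\omega r_\perp}L,\frac{L'}LI\Big),\qquad\xi'\mid h\sim\mathcal N\Big(\frac{\sqrt{D'}\,r'}{L'},\frac{\sigma^2}{L'}I\Big).$$

The new information consists of $v,\theta,h$ and, for a gradient query, $\alpha$. The two laws above do not depend on $e'$, so (6.1) holds at the next time. Finally, $t'=r'/L'$ is Gaussian with mean $r_\perp/L$ and covariance
$$\frac{\omega^2}{LL'}I=\big(\nu(s')-\nu(s)\big)I .$$
This is the stated law of $t'$. Setting $r_\perp=0$ gives the last assertion of the lemma. ∎
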